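\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}

\title{Multiplicity Thresholds for the Definability of Functional Properties in the Basic Modal-Temporal Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the functional semantics of the modal-temporal language $L_{T\times W}$, many properties of functions are definable when a frame has one accessibility function and undefinable when it may have several. We ask how many functions it takes. The \emph{threshold} of a property is the least cardinal $\lambda$ such that the property is undefinable over the frames in which at most $\lambda$ functions leave each flow.

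Over strict linear orders, counting functions and counting their distinct domains give the same threshold, so minimal frames and uniform-domain frames define exactly the same properties. Over finite strict linear orders, definability is either lost with two functions or never lost, and it is kept precisely by the properties closed under unions. Over arbitrary strict linear orders, the cardinals that are thresholds of first-order properties are exactly $1,2,3,\dots$ and $\aleph_0$.

Our main theorem concerns properties defined by one formula over minimal frames. A cardinal $\kappa\ge2$ is the threshold of such a property if and only if it is the least size of a designated predicate in the models of some second-order sentence. This holds for preorders, partial orders and linear orders, strict or not, under the strict reading of the temporal operators. In particular, one such property is definable with $\aleph_1$ functions if and only if the continuum hypothesis fails.
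\end{abstract}

\section{Introduction}

We study how the expressive power of $L_{T\times W}$ depends on the number of accessibility functions in a frame. The language has Prior's operators $G$ and $H$, which move along a flow of time, and an operator $\square$, which follows partial functions from one flow to another. This semantics is due to Burrieza and de Guzm\'an \cite{BG02,BG03}.

In \cite{B26}, Burrieza classifies nine properties of functions over five order types. Over strict linear orders all nine are definable in \emph{minimal} frames, which have at most one function. Only totality and surjectivity remain definable in the unrestricted \emph{multiflow} setting. Definability returns if the operators are indexed \cite{BGM09}, or if the functions leaving a flow must share their domain (the condition U-Dom). The loss is accordingly attributed to the multiplicity of functions.

This diagnosis suggests a quantitative question: \emph{how many functions does it take to destroy definability?} We call this number the threshold of a property. The counterexamples of \cite{B26} never use more than two functions, so one might expect the threshold of a property definable in minimal frames to be $2$ whenever it exists.

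We answer the question in three stages, working first over strict linear orders. For finite flows the expectation is correct, and closure under unions is the exact criterion for definability (Theorem~\ref{thm:finite}). For first-order properties of arbitrary flows, every positive integer and $\aleph_0$ occur as thresholds, and no other cardinal does (Theorem~\ref{thm:fo}). For properties defined by one formula in minimal frames, the thresholds are exactly the cardinals $\kappa\geq2$ that are the least size of a designated predicate in the models of a second-order sentence (Theorem~\ref{thm:main}). Thus definability can first fail at $17$, at $\aleph_\omega$, at $2^{\aleph_0}$, or at the least measurable cardinal if there is one. This last classification extends to all five order types under the strict interpretation (Theorem~\ref{thm:types}).

We also determine that the agreement between minimal and U-Dom frames, verified in \cite{B26} for nine properties, holds for \emph{every} property over strict linear orders (Corollary~\ref{cor:ends}). It does not hold for every property over strict preorders (Example~\ref{ex:udom}).

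The closest precedents for the main theorem concern the size of Kripke frames. Thomason \cite{T75} reduced second-order logic to modal consequence. Kracht \cite{K99} showed that the cardinals measuring how large the frames of a modal logic must be are those arising in the same way from $\Pi^1_1$ theories. We take from them the idea of coding second-order structures by frame validity. Our invariant is different, and the coding has less room. It must fit into a single function between two linear orders, although finitely axiomatisable tense logics of linear time are decidable \cite{LW05}. It must also be enforceable in the presence of any number of other functions, and it must make definability fail at exactly the prescribed cardinal.

Our positive results use propositional variables as names of points, a device familiar from the difference operator \cite{dR92,GG93}. For the main negative results we replace p-morphisms by a construction that depends on the formula, in the spirit of Segerberg's bulldozing \cite{S70}.

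Section~\ref{sec:language} introduces thresholds and two general tools. Section~\ref{sec:small} treats finite flows and first-order properties. Section~\ref{sec:main} proves the main theorem and considers the other order types, and Section~\ref{sec:conclusions} concludes. A normal form for second-order sentences is proved in the Appendix.

\section{The Language, Thresholds and Certificates}\label{sec:language}

\subsection{Syntax and semantics}

We work in ZFC. Formulas are built from countably many variables with the Boolean connectives and $G,H,\square$, whose duals are $F,P,\lozenge$. We put
\[
\E\varphi:=P\varphi\lor\varphi\lor F\varphi,\qquad \A\varphi:=\neg\E\neg\varphi .
\]
A \emph{frame} $\Sigma$ consists of pairwise disjoint nonempty ordered sets $T_w$ ($w\in W$), called \emph{flows}, and a set $\cF$ of partial functions $f_{wv}\colon T_w\rightharpoonup T_v$ with nonempty domains, at most one for each pair $(w,v)$. The set of functions leaving $T_w$ is $\cF_w$. Under a valuation, $G\varphi$ (resp.\ $H\varphi$) holds at $x\in T_w$ if $\varphi$ holds at all strictly later (resp.\ earlier) points of $T_w$. The formula $\square\varphi$ holds at $x$ if $\varphi$ holds at $f(x)$ for every $f\in\cF_w$ defined at $x$. We write $\Sigma\models\varphi$ for validity in $\Sigma$. Surjective p-morphisms preserve validity.

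A frame is \emph{minimal} if $|W|\le2$ and $|\cF|\le1$. It is a \emph{U-Dom frame} if, for each $w$, all members of $\cF_w$ have the same domain.

\medskip\noindent\textsc{Convention.} Until Section~\ref{sec:types}, all flows are strict linear orders. Hence $\E$ and $\A$ quantify over the current flow.

\medskip
A \emph{map} is a partial function $f\colon S\rightharpoonup T$ with nonempty domain, taken together with its ordered source $S$ and ordered target $T$. A \emph{property} is a class $\cP$ of maps that is invariant under isomorphisms of the source and, independently, of the target. A \emph{$\cP$-frame} is a frame all of whose functions belong to $\cP$. As in \cite{B26}, $\cP$ is \emph{definable} in a class of frames if there is a set of formulas valid in exactly the $\cP$-frames of that class.

The \emph{star} of a nonempty family of maps $f_i\colon S\rightharpoonup T_i$ is the frame whose flows are $S$ (the \emph{centre}) and disjoint copies of the $T_i$ (the \emph{leaves}), and whose functions are the $f_i$. The star of a single map $f$ is denoted by $\Sigma_f$.

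\begin{definition}[Threshold]
For a cardinal $\lambda\ge1$, let $\K_\lambda$ be the class of frames with $|\cF_w|\le\lambda$ for all $w$. A property is \emph{$\lambda$-definable} if it is definable in $\K_\lambda$. Its \emph{threshold} $\mu(\cP)$ is the least $\lambda$ for which it is not $\lambda$-definable. If there is none, we write $\mu(\cP)=\infty$.
\end{definition}

Definability passes to subclasses, so $\cP$ is $\lambda$-definable exactly when $\lambda<\mu(\cP)$.

\subsection{Three ways of counting}

\begin{lemma}[Selection]\label{lem:selection}
For every formula $\varphi$ there is a formula $\varphi^\sharp$ such that, for every frame $\Sigma$:
\begin{enumerate}
\item[(a)] If $\Sigma\models\varphi^\sharp$, then $\Sigma_f\models\varphi$ for every function $f$ of $\Sigma$.
\item[(b)] If, for every $w$, $\varphi$ is valid in each star of members of $\cF_w$ with pairwise distinct domains, then $\Sigma\models\varphi^\sharp$.
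\end{enumerate}
\end{lemma}

\begin{proof}
Take a fresh variable $q$, and a fresh variable $p'$ for each variable $p$ of $\varphi$. For a subformula $\psi$ of $\varphi$, obtain $\psi^t$ by replacing each outermost subformula $\square\chi$ by $\top$ and then each $p$ by $p'$. Obtain $\varphi^s$ from $\varphi$ by replacing each outermost $\square\chi$ by $\square(\A q\to\chi^t)$. With $\square\chi$ ranging over the subformulas of $\varphi$, put
\[
\gamma:=\A\bigwedge_{\square\chi}\bigl(\lozenge(\A q\land\chi^t)\to\square(\A q\to\chi^t)\bigr),
\qquad
\varphi^\sharp:=\bigl((\E\lozenge\A q\land\gamma)\to\varphi^s\bigr)\land\square\A\varphi^t .
\]
A valuation $V$ on $\Sigma$ induces a valuation on any star of members of $\cF_w$: read $p$ as $V(p)$ on the centre and as $V(p')$ on the leaves. Then $\psi$ holds at a point of a leaf iff $\psi^t$ holds at the corresponding point of $\Sigma$.

(a) Let $f=f_{wv}$. Every valuation of the variables of $\varphi$ on $\Sigma_f$ is induced by some $V$ with $V(q)=T_v$, even when $w=v$. Now $f$ is the only member of $\cF_w$ whose target satisfies $\A q$. So $\E\lozenge\A q\land\gamma$ holds throughout $T_w$, and $\varphi^s$ is evaluated there as $\varphi$ is on the centre. The first conjunct of $\varphi^\sharp$ therefore gives $\varphi$ on the centre. The second, at a point of $\Dom(f)$, gives $\varphi$ on the leaf.

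(b) The second conjunct is valid because each $\Sigma_f$ validates $\varphi$. Suppose that $\E\lozenge\A q\land\gamma$ holds in $T_w$. Let $J\neq\varnothing$ consist of the members of $\cF_w$ whose targets satisfy $\A q$. Choose $J_0\subseteq J$ with exactly one function for each domain occurring in $J$. At each point of $T_w$, either no member of $J$ is defined, or some member of $J_0$ is defined and, by $\gamma$, all the $J$-images agree on each $\chi^t$. So $\square(\A q\to\chi^t)$ has the truth value that $\square\chi$ has in the star of $J_0$. That star validates $\varphi$, whence $\varphi^s$ holds in $T_w$.
\end{proof}

\begin{theorem}[Counting functions and counting domains]\label{thm:count}
For a property $\cP$ and a cardinal $\lambda\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\cP$ is definable in the frames in which each $\cF_w$ has at most $\lambda$ distinct domains;
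\item[(ii)] $\cP$ is $\lambda$-definable;
\item[(iii)] $\cP$ is definable in the frames with $|\cF|\le\lambda$;
\item[(iv)] for every map $g\notin\cP$, some formula is valid in all $\cP$-stars with at most $\lambda$ functions but not in $\Sigma_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
The classes in (i)--(iii) decrease, and the last contains all the frames mentioned in (iv). So each condition implies the next. Assume (iv), and take the formulas $\varphi^\sharp$ with $\varphi$ valid in all $\cP$-stars with at most $\lambda$ functions. By Lemma~\ref{lem:selection}(b), they are valid in the $\cP$-frames of the class in (i). By Lemma~\ref{lem:selection}(a), any frame validating them is a $\cP$-frame.
\end{proof}

\begin{corollary}[The two ends of the scale]\label{cor:ends}
Let $\cP$ be a property of maps between strict linear orders.
\begin{enumerate}
\item $\cP$ is definable in minimal frames iff it is definable in U-Dom frames iff $\mu(\cP)>1$.
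\item $\cP$ is definable in the class of all frames iff $\mu(\cP)=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $\lambda=1$. The class in (i) is that of U-Dom frames, and the minimal frames lie in $\K_1$ and include every $\Sigma_g$.

For the nontrivial direction of (2), recall that there are only countably many formulas. So there is a $\lambda$ such that every formula refutable in a $\cP$-star is refutable in one with at most $\lambda$ functions. By (iv) for this $\lambda$ and Lemma~\ref{lem:selection}, the formulas $\varphi^\sharp$ with $\varphi$ valid in all $\cP$-stars define $\cP$ in all frames.
\end{proof}

\subsection{Certificates}

We next describe conditions that remain definable however many functions are present. Consider two sorts of individual variables, ranging over the source and the target of a map $f$. For $u,v$ of the same sort, the \emph{order atoms} are listed below. Beside each is a formula that expresses it throughout a flow in which $p_u$ holds only at $u$ and $p_v$ only at $v$.
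\begin{center}
\begin{tabular}{ll}
\toprule
$u<v$; \ $u=v$ & $\E(p_u\land Fp_v)$; \ $\E(p_u\land p_v)$\\
$u$ is first; \ $u$ is last & $\E(p_u\land H\bot)$; \ $\E(p_u\land G\bot)$\\
$v$ is the immediate successor of $u$ & $\E(p_u\land Fp_v\land\neg FFp_v)$\\
$u$ has an immediate predecessor & $\E(Fp_u\land\neg FFp_u)$\\
$u$ has an immediate successor & $\E(Pp_u\land\neg PPp_u)$\\
\bottomrule
\end{tabular}
\end{center}
We write $u+j$ for the $j$-th iterated immediate successor of $u$. A \emph{limit} is a point that is not first and has no immediate predecessor.

A \emph{region} is a Boolean combination of sets $\{u\}$, $(\leftarrow,u)$ and $(u,\rightarrow)$, for variables $u$ of one sort. It is described by the same combination of $p_u$, $Fp_u$ and $Pp_u$. For a source region $I$ and a target region $J$, we say that $f$ \emph{avoids} $I\times J$ if no point of $I$ has an image in $J$.

\begin{definition}[Certificate]
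A \emph{certificate} is a statement built from order atoms, negated order atoms and avoidance statements by means of $\land$, $\lor$ and $\exists$.
\end{definition}

\begin{lemma}[Forbidding a certificate]\label{lem:cert}
Let $\beta$ be a certificate with no free variable other than the source variable $x_0$. The property ``no $x_0\in\Dom(f)$ satisfies $\beta$'' is defined in the class of all frames by one formula. In particular, if $\beta$ has no free variable, so is the property ``$\beta$ is false''.
\end{lemma}

\begin{proof}
Put $\beta$ in prenex disjunctive form and forbid each disjunct separately. We may thus assume that the matrix of $\beta$ is a conjunction of order literals and statements ``$f$ avoids $I_k\times J_k$''. Add a dummy target variable if there is none. Let $\theta_S$ be the conjunction of the translated source literals and of $\E(p_u\land H\neg p_u\land G\neg p_u)$ for every source variable $u$, including $x_0$. Define $\theta_T$ likewise for the target. Both formulas have a constant truth value on each flow. Identifying regions with the formulas describing them, put
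\[
\delta:=\theta_S\land p_{x_0}\land\lozenge\theta_T\land\bigwedge_k\A\bigl(I_k\to\square(\theta_T\to\neg J_k)\bigr).
\]
Suppose $\delta$ holds at $x$, and let $f$ be a function witnessing $\lozenge\theta_T$. The variables name unique points of the source and target of $f$, and these points show that $x\in\Dom(f)$ satisfies $\beta$.

Conversely, suppose that $x\in\Dom(f_{wv})$ satisfies $\beta$. Make each $p_u$ true only at the point chosen for $u$. Then $\theta_T$ holds exactly on $T_v$, and $f_{wv}$ is the only member of $\cF_w$ with that target. So $\delta$ holds at $x$. Hence $\neg\delta$ defines the property. The last assertion follows because domains are nonempty.
\end{proof}

\noindent\textsc{Convention.} We shall define properties by finite lists of conditions, and give certificates for the failure of each condition in turn. Such a certificate need only be correct on maps that satisfy the earlier conditions, since the conjunction of the resulting formulas then defines the whole list.

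\section{Finite Flows and First-Order Properties}\label{sec:small}

\subsection{Finite flows: two functions suffice}

\begin{theorem}[Classification over finite flows]\label{thm:finite}
The following are equivalent for a property $\cP$:
\begin{enumerate}
\item[(i)] $\cP$ is definable in the frames whose flows are finite;
\item[(ii)] $\cP$ is definable in the frames whose flows are finite and which have at most two functions;
\item[(iii)] whenever $S,T$ are finite, $f,f'\colon S\rightharpoonup T$ belong to $\cP$ and $f\cup f'$ is a function, $f\cup f'\in\cP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Identifying the two leaves is a p-morphism from the star of $f,f'$ onto $\Sigma_{f\cup f'}$, so (ii) implies (iii).

Assume (iii), and let $g\notin\cP$ have finite source and target. There is $a\in\Dom(g)$ such that no restriction of $g$ defined at $a$, with the same source and target, belongs to $\cP$. Otherwise $g$ would be a finite union of members of $\cP$. Let the source of $g$ have $r$ points and its target $s$ points. Let $\beta_g(x_0)$ say that there are consecutive points $x_1,\dots,x_r$ and $y_1,\dots,y_s$, running from first to last in the source and the target, such that $x_0$ is in the position of $a$, and $f$ avoids $\{x_i\}\times\{y_j\}$ whenever $g$ does not send its $i$-th point to its $j$-th. This is a certificate. It is satisfied at a point of $\Dom(f)$ exactly when $f$ is isomorphic to a restriction of $g$ defined at $a$. Forbidding it excludes $g$ and no member of $\cP$. Applying Lemma~\ref{lem:cert} to every such $g$ gives (i).
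\end{proof}

The last step is a variant of the Jankov--Fine method of describing a finite frame by a formula; see \cite{BCY26} for definability over finite Kripke frames. The criterion accounts for the division found in \cite{B26}. Among the nine properties studied there, totality and surjectivity are the only ones closed under unions.

\subsection{Prescribing a threshold}

Unions alone cannot produce a threshold such as $3$, because closure under binary unions implies closure under ternary ones. We use instead the fact that a formula cannot detect what is inserted sufficiently far along $\omega$.

Let $\id$ be the identity map of $\omega$. For a map $h\colon S'\rightharpoonup T'$, let
\[
h^+\colon\ \omega+S'+\omega\ \rightharpoonup\ \omega+T'+\omega
\]
act as $h$ on the middle summand and as the identity on the other two.

\begin{lemma}[Padding]\label{lem:pad}
Let $h_i\colon S'\rightharpoonup T'$ be a family of maps whose domains cover $S'$. Every formula valid in the star of the $h_i^+$ is valid in $\Sigma_\id$.
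\end{lemma}

\begin{proof}
Fix a formula $\varphi$ and a valuation on $\Sigma_\id$. Choose $n$ so large that, for every subformula $\psi$ of $\varphi$ and each of the two flows:
\begin{itemize}
\item if $\psi$ holds somewhere in the flow, then it holds at a point below $n$;
\item if $\psi$ holds at a point $k\ge n$ of the flow, then it holds at infinitely many.
\end{itemize}
Define a surjection $\rho$ from the star to $\Sigma_\id$, taking the centre to the source and each leaf to the target. It sends $k$ in the first copy of $\omega$ to $k$, the middle summand to $n$, and $k$ in the last copy to $n+k$. Pull the valuation back along $\rho$. We show by induction that each subformula holds at $u$ iff it holds at $\rho(u)$.

The Boolean cases are immediate. For $\square$, each point $u$ of the centre has at least one image, and $\rho$ sends all its images to the image of $\rho(u)$. Points of leaves have no images in either frame.

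For the temporal cases, note that $\rho$ fixes the first $n$ points of a flow and sends no other point below $n$. If $\psi$ holds infinitely often in a flow of $\Sigma_\id$, then it also holds cofinally in each corresponding flow of the star, and $F\psi$ holds everywhere in both. Otherwise $\psi$ is confined to the first $n$ points in both, and the claim for $F\psi$ follows. The claim for $P\psi$ is clear on the first $n$ points. At any later point of either flow, $P\psi$ holds iff $\psi$ holds at one of the first $n$ points.

A refutation of $\varphi$ in $\Sigma_\id$ therefore yields one in the star.
\end{proof}

For a property $\cQ$, let $\cQ^-$ consist of its non-total members.

\begin{lemma}[Thresholds from coverings]\label{lem:threshold}
Let $\kappa\ge2$, and let $\cQ$ be defined in the class of all frames by a formula $\chi$. Suppose that:
\begin{enumerate}
\item[(a)] the domains of fewer than $\kappa$ members of $\cQ^-$ with a common source never cover that source;
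\item[(b)] there are non-total maps $h_i\colon S'\rightharpoonup T'$ $(i<\kappa)$ whose domains cover $S'$ and such that every $h_i^+$ belongs to $\cQ$.
\end{enumerate}
Then $\chi\land\E\square\bot$ defines $\cQ^-$ in $\K_\lambda$ whenever $1\le\lambda<\kappa$, and $\mu(\cQ^-)=\kappa$.
\end{lemma}

\begin{proof}
\textsc{Definability.} If a frame validates $\chi\land\E\square\bot$, its functions belong to $\cQ$ and are not total. Conversely, a $\cQ^-$-frame in $\K_\lambda$ validates $\chi$, and by (a) each of its flows has a point without images.

\textsc{Undefinability.} The star of the $h_i^+$ is a $\cQ^-$-frame in $\K_\kappa$. By Lemma~\ref{lem:pad}, all its valid formulas are valid in $\Sigma_\id$. But $\id$ is total.
\end{proof}

\subsection{First-order properties}

A property is \emph{first-order} if it is given by a first-order sentence in the two-sorted language with the two orders and the graph of the map.

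\begin{theorem}[Thresholds of first-order properties]\label{thm:fo}
Over strict linear orders, the values of $\mu$ on first-order properties are exactly $1,2,3,\dots$, $\aleph_0$ and $\infty$.
\end{theorem}

\begin{proof}
\textsc{i. No other value occurs.} Let $\cP$ be first-order. Regard a $\cP$-star with a valuation refuting $\varphi$ as a first-order structure, with a sort indexing the functions. A countable elementary substructure is again a $\cP$-star refuting $\varphi$. So condition (iv) of Theorem~\ref{thm:count} for $\aleph_0$ implies the same condition for every $\lambda$.

\smallskip
\textsc{ii. The values $\infty$, $1$ and $\aleph_0$.} Totality is definable in all frames \cite{BG03}. Non-injectivity has threshold $1$: apply Lemma~\ref{lem:pad} to the single total map from a two-point order to a one-point order. The property ``the domain has a strict upper bound'' is defined in $\K_\lambda$, for finite $\lambda$, by $\E(\square\bot\land G\square\bot)$. It is not $\aleph_0$-definable, since $\Sigma_\id$ is a p-morphic image of the star of the one-point restrictions of $\id$.

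\smallskip
\textsc{iii. A finite value $n\ge2$.} Call the points $\ell+i$, with $\ell$ a limit of the source and $i<n$, \emph{sites}. Let $\cQ_n$ be the following first-order property.
\begin{enumerate}
\item Every point of the source has an immediate successor, and there is at most one limit.
\item Every point that is not a site belongs to $\Dom(f)$.
\item If a site $\ell+i$ belongs to $\Dom(f)$, then $f(\ell+n+i)>f(\ell+n+j)$ for all $j<n$ with $j\ne i$.
\end{enumerate}
The failure of (1) is certified by order literals. A point $x$ is not a site iff $x=x'+n$ for some $x'$, or $x=x'+j$ with $x'$ first and $j<n$. Adding that $f$ avoids $\{x\}\times T$ certifies the failure of (2). Given (2), for such an $x$ the equation $f(x)=y$ says that $f$ avoids $\{x\}\times(T\setminus\{y\})$. This yields a certificate for the failure of (3), with the site as $x_0$. By Lemma~\ref{lem:cert}, one formula defines $\cQ_n$ in all frames.

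The source of a member of $\cQ_n^-$ has $n$ sites, and by (3) at most one is in the domain. This gives Lemma~\ref{lem:threshold}(a). For (b), let $S'=\{0,\dots,2n-1\}$ and $T'=\{0,1\}$. Let $h_i$ have domain $\{i\}\cup\{n,\dots,2n-1\}$, with value $1$ at $n+i$ and $0$ elsewhere. Then $h_i^+\in\cQ_n$, so $\mu(\cQ_n^-)=n$.
\end{proof}

\section{The Thresholds of Single-Formula Properties}\label{sec:main}

A \emph{single-formula property} is one that is defined by one formula in minimal frames. By Corollary~\ref{cor:ends}, its threshold is at least $2$.

Second-order sentences are read with the full semantics. If $\sigma$ is a satisfiable second-order sentence with a designated unary predicate $U$, put
\[
\kappa(\sigma):=\min\{|U^M| : M\models\sigma\}.
\]
We call the cardinals of this form \emph{second-order minima}. They include all the second-order characterisable cardinals \cite{G74}.

\begin{theorem}[Main Theorem]\label{thm:main}
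Over strict linear orders, a cardinal $\kappa\ge2$ is the threshold of a single-formula property if and only if it is a second-order minimum.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:upper} below. For sufficiency, let $\kappa=\kappa(\sigma)$. Lemmas~\ref{lem:Qdef}--\ref{lem:Qcover} show that the property $\cQ_\sigma$ of Definition~\ref{def:Q} satisfies the hypotheses of Lemma~\ref{lem:threshold}. So $\mu(\cQ_\sigma^-)=\kappa$, and one formula defines $\cQ_\sigma^-$ in $\K_1$, hence in minimal frames.
\end{proof}

\begin{lemma}[Thresholds are second-order minima]\label{lem:upper}
If $\cP$ is a single-formula property and $\mu(\cP)\neq\infty$, then $\mu(\cP)$ is a second-order minimum.
\end{lemma}

\begin{proof}
Let $\varphi$ define $\cP$ in minimal frames, so that $f\in\cP$ iff $\Sigma_f\models\varphi$. This is a second-order condition on $f$. If any set of formulas defines $\cP$ in $\K_\lambda$, then so does the set of all formulas valid in the $\cP$-frames of $\K_\lambda$. The language is countable. Hence $\cP$ fails to be $\lambda$-definable iff there are frames $\Sigma_0,\Sigma_1,\dots$ in $\K_\lambda$ such that $\Sigma_0$ is not a $\cP$-frame, all the others are, and every formula refutable in $\Sigma_0$ is refutable in one of the others.

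A second-order sentence can say that its model contains a copy of $(\mathbb N,+,\cdot)$, a sequence of frames indexed by this copy with the three features just listed, and a nonempty set $U$ into which each set $\cF_w$ of each frame injects. Here formulas are represented by G\"odel numbers. Refutability is expressed by quantifying over a relation between numbers and points that obeys the truth clauses. The possible sizes of $U$ are exactly the $\lambda\geq1$ for which $\cP$ is not $\lambda$-definable.
\end{proof}

\subsection{Coding a structure in a map}

Call a linear order \emph{complete} if every subset has a supremum; such an order has both endpoints. The following normal form is proved in the Appendix.

\begin{lemma}[Normal form]\label{lem:normal}
For every second-order sentence $\sigma$ with a designated predicate $U$ there are $m\ge1$, a universal first-order sentence $\tau$ and a quantifier-free formula $\upsilon(v)$, in the vocabulary consisting of $<$, a binary operation $*$ and constants $d_1,\dots,d_m$, with the following property. Call $N$ \emph{admissible} if $N\models\tau$, $<$ is a complete linear order, and $d_1<\dots<d_m$ are its first $m$ elements. Then
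\[
\{|\upsilon(N)| : N\text{ admissible}\}=\{|U^M| : M\models\sigma\},
\]
where $\upsilon(N)$ is the subset of $N$ defined by $\upsilon$.
\end{lemma}

Fix $\sigma$ with $\kappa=\kappa(\sigma)\ge2$, and take $m,\tau,\upsilon$ from the lemma. We read a map $f\colon S\rightharpoonup T$ as a transfinite word. The elements of $T$ are \emph{letters}, and a letter $y$ \emph{occurs} at $x$ if $f(x)=y$. The word will spell out the multiplication table of an admissible structure.

\begin{definition}\label{def:Q}
A map $f\colon S\rightharpoonup T$ belongs to $\cQ_\sigma$ if it satisfies (Q1) and, in case $S$ has a limit, also (Q2)--(Q6).
\begin{enumerate}
\item[(Q1)] $S$ is well-ordered and has no last point. Every nonempty subset of $T$ that is bounded above has a supremum. Every point of $S$ that is not a limit belongs to $\Dom(f)$.
\item[(Q2)] There are letters $e,e'$ with $f(\ell+1)=e$ and $f(\ell+2)=e'$ for every limit $\ell$. The letters $d_j:=e+j$ exist for $1\le j\le m$, we have $d_m<e'$, and $e'$ has an immediate predecessor. If a limit $\ell$ belongs to $\Dom(f)$, then $f(\ell)=f(\ell+3)=e$.
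\end{enumerate}
Let $Y$ be the open interval $(e,e')$ of $T$.
\begin{enumerate}
\item[(Q3)] Every $c\in Y$ occurs, and its first occurrence is at $\ell_c+4$ for some limit $\ell_c$. The letter $b_c:=f(\ell_c+5)$ differs from $e$ and occurs at least twice after $\ell_c+5$.
\end{enumerate}
A \emph{row of $c$} is an open interval $(x,x')$ with $\ell_c+5<x<x'$ and $f(x)=f(x')=b_c$.
\begin{enumerate}
\item[(Q4)] For all $c,c'\in Y$, the letter $c'$ occurs in every row of $c$. Moreover, there is a letter $c*c'\in Y$ such that $f(z+1)=c*c'$ whenever $z$ lies in a row of $c$ and $f(z)=c'$.
\item[(Q5)] The structure $N_f:=(Y,<,*,d_1,\dots,d_m)$ satisfies $\tau$.
\item[(Q6)] If $\ell<\ell'$ are limits with $f(\ell+3)=f(\ell'+3)=e$, then every $c\in\upsilon(N_f)$ occurs before $\ell'$.
\end{enumerate}
\end{definition}

\begin{lemma}[Definability of the coding]\label{lem:Qdef}
One formula defines $\cQ_\sigma$ in the class of all frames.
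\end{lemma}

\begin{proof}
L\"ob's axiom in the form $\lozenge\top\to\A(H(Hp\to p)\to Hp)$ is valid iff the source of every function is well-ordered. The formula
\[
\square\neg\bigl(\E p\land\E\neg p\land\A(p\to(Hp\land Fp))\land\A(\neg p\to P\neg p)\bigr)
\]
is valid iff no target has a Dedekind gap, which is the condition on suprema. For everything else we give certificates of failure and apply Lemma~\ref{lem:cert}. The rest of (Q1) fails iff some $x$ is last, or $f$ avoids $\{x\}\times T$ for some non-limit $x$.

Write $x\mapsto y$ for the certificate ``$x$ is not a limit and $f$ avoids $\{x\}\times(T\setminus\{y\})$''. Given (Q1), it says that $x$ is not a limit and $f(x)=y$. The statement that $y$ does not occur in a given region is also a certificate. Each certificate of failure below asserts the existence of a limit, so it imposes nothing when $S$ has none.

\smallskip\noindent\emph{Condition (Q2).} The first clause fails iff $\ell+j\mapsto y$ and $\ell'+j\mapsto y'$ for some limits $\ell,\ell'$, some $j\in\{1,2\}$ and some $y\ne y'$. Given that clause, $y=e$ is certified by ``$\ell+1\mapsto y$ for some limit $\ell$'', and similarly for $e'$. We may therefore use $e$ and $e'$ in certificates, and so both $c\in Y$ and $c\notin Y$.

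The second clause fails iff some $e+j$ with $j<m$ exists and has no immediate successor, or $e+m\ge e'$, or $e'$ has no immediate predecessor. The third fails iff there is a limit $x_0\in\Dom(f)$ such that $f$ avoids $\{x_0\}\times\{e\}$ or $\{x_0+3\}\times\{e\}$.

From now on, no letter other than $e$ occurs at a limit. So for $y\ne e$ we have $f(x)=y$ iff $x\mapsto y$.

\smallskip\noindent\emph{Condition (Q3).} That some $c\in Y$ does not occur is a certificate. That $x$ is the first occurrence of $c\in Y$ is certified by ``$x\mapsto c$ and $c$ does not occur in $(\leftarrow,x)$''. A point $x$ is not of the form $\ell+4$ iff either $x=x'+j$ with $j<4$ and $x'$ without immediate predecessor, or $x=x'+4$ with $x'$ not a limit. This handles the first sentence of (Q3), and provides certificates for $x=\ell_c$ and $y=b_c$. The second sentence fails iff, for some $c\in Y$, either $b_c=e$ or there is $x$ such that $b_c$ does not occur in $(\ell_c+5,\rightarrow)\setminus\{x\}$.

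\smallskip\noindent\emph{Condition (Q4).} Since $b_c\ne e$, the statement ``$(x,x')$ is a row of $c$'' has a certificate. Hence so does the failure of the first sentence. Let $R(c,c',y)$ be the certificate saying that $c,c'\in Y$ and that $z\mapsto c'$ and $z+1\mapsto y$ for some $z$ in a row of $c$. Given the first sentence, for all $c,c'\in Y$ there is a $y$ with $R(c,c',y)$. So the second sentence fails iff, for some $c,c'$, the statement $R(c,c',y)$ holds for two different letters $y$ or for some $y\notin Y$.

\smallskip\noindent\emph{Conditions (Q5) and (Q6).} Now $R$ is the graph of $*$. By naming the values of subterms with existential variables, we obtain a certificate for every equation or inequality between terms of $N_f$, and for its negation. So every quantifier-free statement about $N_f$ has a certificate. As $\tau$ is universal, its failure has one too. Finally, (Q6) fails iff there are limits $\ell<\ell'$ and $c\in Y$ such that $\ell+3\mapsto e$, $\ell'+3\mapsto e$, $\upsilon(c)$ holds, and $c$ does not occur in $(\leftarrow,\ell')$.
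\end{proof}

\subsection{The covering number of the coding}

\begin{lemma}[Fewer than $\kappa$ maps do not cover]\label{lem:Qlower}
The domains of fewer than $\kappa$ members of $\cQ_\sigma^-$ with a common source $S$ never cover $S$.
\end{lemma}

\begin{proof}
Let $f\in\cQ_\sigma^-$ have source $S$. By (Q1), $S$ has a limit, so (Q2)--(Q6) apply. The interval $Y$ has a first and a last element, and by (Q1) it is complete. Thus $N_f$ is admissible and $|\upsilon(N_f)|\ge\kappa$. The assignment $c\mapsto\ell_c$ is injective, so $S$ has at least $\kappa$ limits. Let $L$ consist of the first $\kappa$ of them, in order type $\kappa$. The set $L$ depends only on $S$, and each of its members has fewer than $\kappa$ limits below it.

Suppose that two limits $\ell<\ell'$ belong to $\Dom(f)$. By (Q2) and (Q6), $\ell_c<\ell'$ for every $c\in\upsilon(N_f)$, so $\ell'\notin L$. Hence $\Dom(f)$ contains at most one point of $L$, and fewer than $\kappa$ such domains cannot cover $L$.
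\end{proof}

\begin{lemma}[$\kappa$ maps do cover]\label{lem:Qcover}
There are non-total maps $h_i\colon S'\rightharpoonup T'$ $(i<\kappa)$ whose domains cover $S'$ and such that every $h_i^+$ belongs to $\cQ_\sigma$.
\end{lemma}

\begin{proof}
Take an admissible $N$ with $|\upsilon(N)|=\kappa$. Let $\bar N=\{\bar c:c\in N\}$ be a disjoint copy of its order, and put
\[
T':=\{e\}+N+\{e'\}+\bar N .
\]
Fix an auxiliary well-ordering of $N$ in which $\upsilon(N)$ is an initial segment of type $\kappa$. By the \emph{block with content} $y_0,y_1,\dots$ we mean the word of type $\omega$
\[
e,\ e,\ e',\ e,\ y_0,\ y_1,\ \dots
\]
Concatenate the following, always running through $N$ in the auxiliary order:
\begin{enumerate}
\item for each $c\in N$, the block with content $c,\bar c,e,e,\dots$;
\item for each $c\in N$, a segment consisting of the block with content $\bar c,e,e,\dots$, then for each $c'\in N$ the block with content
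\[
c',\quad c*c',\quad c*(c*c'),\quad\dots,
\]
and then once more the block with content $\bar c,e,e,\dots$;
\item the four letters $e,e,e',e$.
\end{enumerate}
The result is a total map $h\colon S'\to T'$ on a well-order $S'$. For $i<\kappa$, obtain $h_i$ from $h$ by altering the $j$-th block for every $j<\kappa$ with $j\ne i$: remove its first position from the domain, and change its fourth letter from $e$ to $e'$. Since $\kappa\ge2$, no $h_i$ is total. The first position of the $i$-th block belongs to $\Dom(h_i)$, so the domains cover $S'$.

We check Definition~\ref{def:Q} for $h_i^+$. The limits of $\omega+S'+\omega$ are the first positions of the blocks and the first position of (3). The order $\omega+T'+\omega$ has no gaps, because $N$ is complete. So (Q1) and (Q2) hold, with $Y=N$ and the given constants $d_j$.

Each $c\in N$ first occurs in its block in (1). Thus $b_c=\bar c$, and this letter occurs exactly twice afterwards, which gives (Q3). The only row of $c$ lies within its segment in (2). Every $c'\in N$ occurs there, and each of these occurrences is followed by $c*c'$. So (Q4) holds and the coded structure is $N$, which gives (Q5).

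Among the first $\kappa$ blocks, only the $i$-th has $e$ as its fourth letter. If $\ell<\ell'$ are as in (Q6), then $\ell'$ therefore lies beyond the first $\kappa$ blocks. Every member of $\upsilon(N)$ occurs in those blocks, so (Q6) holds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}[Dependence on set theory]\label{cor:ch}
Over strict linear orders:
\begin{enumerate}
\item There is a single-formula property that is $\aleph_0$-definable, is not definable in the class of all frames, and is $\aleph_1$-definable if and only if the continuum hypothesis fails.
\item If there is a measurable cardinal, then the least one is the threshold of a single-formula property.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), let $\sigma$ axiomatise the complete ordered field, with $U$ the whole domain. Then $\mu(\cQ_\sigma^-)=2^{\aleph_0}$. For (2), let $\sigma$ say that $U$ is uncountable and carries a non-principal $|U|$-complete ultrafilter. This is second-order when the model also contains a copy of the power set of $U$.
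\end{proof}

The defining formula is obtained syntactically from $\sigma$. So in (1) a fixed formula defines the property in minimal frames, and its $\aleph_1$-definability is independent of ZFC, provided ZFC is consistent.

\subsection{Relation to the other order types}\label{sec:types}

The five order types of \cite{B26} are preorders, strict preorders (irreflexive transitive relations), partial orders, linear orders and strict linear orders. Under the \emph{strict interpretation}, $G$ and $H$ are evaluated along the relation $R^\bullet$ obtained by deleting all loops. Maps, properties and thresholds are defined for each type as before.

\begin{theorem}[All order types]\label{thm:types}
For each of the five order types, under the strict interpretation, a cardinal $\kappa\ge2$ is the threshold of a single-formula property if and only if it is a second-order minimum.
\end{theorem}

\begin{proof}
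The proof of Lemma~\ref{lem:upper} does not use linearity. For the converse, let $\kappa=\kappa(\sigma)$ and let $\chi$ be the formula of Lemma~\ref{lem:Qdef}. Call a connected component of a flow \emph{linear} if $R^\bullet$ is a strict linear order on it. A \emph{piece} of a map $f$ is a nonempty restriction $f\cap(S_0\times T_0)$ to components $S_0$ and $T_0$ of its source and target, regarded as a map $S_0\rightharpoonup T_0$. Let $\cP$ say that every piece goes between linear components and belongs to $\cQ_\sigma^-$.

\smallskip
\textsc{Undefinability.} On linear flows, $\cP$ agrees with $\cQ_\sigma^-$. So the two stars in the proof of Lemma~\ref{lem:threshold}, with loops added for the reflexive types, show that $\cP$ is not $\kappa$-definable.

\smallskip
\textsc{Definability.} Let $1\le\lambda<\kappa$, and put $\mathit{lin}:=\A((\E\E p\to\E p)\land(FFp\to Fp))$. The formula $\E\E p\to\E p$ holds at $x$ under all valuations iff $x$ is comparable with every other point of its component. Hence $\mathit{lin}$ holds at $x$ under all valuations iff that component is linear. We claim that $\cP$ is defined in $\K_\lambda$ by
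\[
(\lozenge\top\to\mathit{lin})\ \land\ \square\,\mathit{lin}\ \land\ \bigl(\lozenge\top\to\A(\chi\land\E\square\bot)\bigr).
\]
This is clear for frames without functions, so let $\Sigma\in\K_\lambda$ have a function. The first two conjuncts are valid iff every component that meets a domain or a range is linear. Assume this. These components, with the pieces as functions, form a strict linear frame $\Sigma'$ whose points satisfy the same formulas as in $\Sigma$. The formula $\chi\land\E\square\bot$ is valid on any linear flow that no function leaves. So the third conjunct is valid in $\Sigma$ iff $\Sigma'\models\chi\land\E\square\bot$.

If this holds, every piece belongs to $\cQ_\sigma^-$. Conversely, suppose that every piece belongs to $\cQ_\sigma^-$. By (Q1), each piece is defined at the first point of its source. Thus each function of $\Sigma$ has at most one piece with a given source, and $\Sigma'\in\K_\lambda$. Lemma~\ref{lem:threshold} gives $\Sigma'\models\chi\land\E\square\bot$.
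\end{proof}

By contrast, the first part of Corollary~\ref{cor:ends} depends on linearity.

\begin{example}[Minimal and U-Dom frames differ over strict preorders]\label{ex:udom}
Let $\cP$ say that whenever $x_1<x_2<x_3<x_4$ lie in $\Dom(f)$, either $f(x_1)=f(x_2)$ or $f(x_3)=f(x_4)$. In minimal frames over strict preorders it is defined by
\[
\neg\bigl(\lozenge p\land F(\lozenge\neg p\land F(\lozenge q\land F\lozenge\neg q))\bigr).
\]
Consider the star of two total maps on a four-element chain, with values $a,a,b,c$ and $a',b',c',c'$, whose leaves are the antichains $\{a,b,c\}$ and $\{a',b',c'\}$. It is a $\cP$-frame. Regroup the six points into the antichains $\{a,c'\}$ and $\{a',b',b,c\}$. The same arrows now form two total maps with values $a,a,c',c'$ and $a',b',b,c$, and the second is not in $\cP$. Both frames are U-Dom frames, and they validate the same formulas because the underlying relations are identical. So $\cP$ is not definable in U-Dom frames over strict preorders.
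\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}

Bounding the number of functions places minimal frames and the multiflow setting at the two ends of a scale indexed by the cardinals. Table~\ref{tab:summary} records where on that scale definability can be lost. Over finite flows the two-function counterexamples of \cite{B26} are typical. Over infinite flows, even whether a given number of functions does any harm can depend on the axioms of set theory.

\begin{table}[ht]
\centering\small
\caption{Loss of definability over strict linear orders, for properties definable in minimal frames.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Flows} & \textbf{Properties} & \textbf{Cardinals at which it can first be lost}\\
\midrule
finite & all & $2$\\
arbitrary & first-order & $2,3,4,\dots$ and $\aleph_0$\\
arbitrary & single-formula & the second-order minima $\ge2$\\
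\bottomrule
\end{tabular}
\end{table}

Two questions are left open. The first is to find the thresholds over reflexive orders when $G$ and $H$ include the present instant. Our certificates use names for single points, which that reading does not provide. The second is to find the thresholds when every flow is a copy of one fixed order, such as the real line. Our coding uses flows of unbounded size and does not apply there.

\appendix
\section*{Appendix: Proof of the Normal Form}

We prove Lemma~\ref{lem:normal}. The reduction of second-order logic to a single power set is classical \cite{H55}. Here the power set is obtained from the completeness of a lexicographic order, and the vocabulary is then reduced by Skolemisation and currying.

\medskip\noindent\textsc{Step 1: a first-order sentence.}
We may assume that $\sigma$ is relational and quantifies over relations of arities between $1$ and $k$. Add to its vocabulary binary predicates $<$ and $\varepsilon$, unary predicates $D$ and $B$, and an $i$-ary function symbol $\pi_i$ for $1\le i\le k$. Write $C$ for the complement of $D$, and $[c]:=\{a\in D:a\mathrel\varepsilon c\}$. Let the first-order sentence $\tau_0$ say the following.
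\begin{enumerate}
\item The order $<$ is linear, and $D$ is a nonempty initial segment in which every element has an immediate successor.
\item For $c,c'\in C$, we have $c<c'$ iff there is $a\in[c']\setminus[c]$ below which $[c]$ and $[c']$ agree.
\item The family $\{[c]:c\in C\}$ contains $\varnothing$ and, for all $c\in C$ and $a\in D$, the two sets
\[
\bigl([c]\cap(\leftarrow,a)\bigr)\cup\{a\},\qquad
\bigl([c]\cap(\leftarrow,a)\bigr)\cup\bigl(D\cap(a,\rightarrow)\bigr).
\]
\item Each $\pi_i$ maps $D^i$ injectively into $D$. Moreover $U\subseteq B\subseteq D$ and $B\neq\varnothing$.
\item The sentence obtained from $\sigma$ as follows holds. Relativise the individual quantifiers to $B$, replace each $i$-ary relation variable $X$ by a variable $c_X$ ranging over $C$, and replace $X(\bar v)$ by $\pi_i(\bar v)\mathrel\varepsilon c_X$.
\end{enumerate}

Consider a model of $\tau_0$ whose order is complete. A nonempty $Z\subseteq D$ has an infimum in $D$. This infimum belongs to $Z$, since otherwise its immediate successor would be a larger lower bound. So $D$ is well-ordered, and the rule in (2) defines a linear order $\prec$ on all subsets of $D$, extending proper inclusion.

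We claim that every $Z\subseteq D$ is of the form $[c]$. Let $s$ be the supremum of $\{c\in C:[c]\preceq Z\}$. This set is nonempty, so $s\in C$. Suppose that $a$ is the least point at which $[s]$ and $Z$ differ, and form the two sets in (3) from $s$ and $a$. If $a\in Z$, the first is contained in $Z$ and is $\succ[s]$, so $s$ is not an upper bound. If $a\in[s]$, the second contains $Z$ and is $\prec[s]$, so $s$ is not the least upper bound. Hence $[s]=Z$.

By the claim and (4), the variables $c_X$ represent all relations on $B$ of the appropriate arity. So (5) says that the structure induced on $B$ is a model of $\sigma$, with the same set $U$.

Conversely, let $M\models\sigma$. Take for $D$ an infinite cardinal at least as large as $M$, and copy $M$ onto a subset $B$ of $D$. After $D$ place a copy $C$ of the power set of $D$, ordered by $\prec$. Interpret $\varepsilon$ as membership, and choose the $\pi_i$ as in (4). This is a model of $\tau_0$. The order of $C$ is complete, since a supremum can be constructed one coordinate at a time by transfinite recursion. So the whole order is complete, and it begins with a copy of $\omega$.

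\medskip\noindent\textsc{Step 2: one operation.}
Skolemise $\tau_0$, and introduce a constant $d_1$. Replace each Skolem constant by a term $F(d_1)$ with $F$ a new function symbol. For each predicate $X$ other than $<$ and equality, replace $X(\bar v)$ by $F_X(\bar v)=d_1$ with $F_X$ a new function symbol. We obtain a universal sentence whose symbols are $<$, $d_1$ and function symbols $F_1,\dots,F_m$ of positive arities $r_1,\dots,r_m$. Now make the replacement
\[
F_j(v_1,\dots,v_{r_j})\ \rightsquigarrow\ (\cdots((d_j*v_1)*v_2)\cdots)*v_{r_j}.\tag{$\dagger$}
\]
Let $\tau$ be the resulting sentence, and let $\upsilon(v)$ be the translation of $U(v)$.

Reading these replacements as definitions turns any admissible $N$ into a model of $\tau_0$ with complete order and with $U=\upsilon(N)$. By Step 1, $|\upsilon(N)|=|U^M|$ for some $M\models\sigma$.

For the reverse inclusion, let $N$ be the model built from $M$ in Step 1, and let $d_1,\dots,d_m$ be its first $m$ elements. Expand it by Skolem functions and by functions $F_X$ that take the value $d_1$ exactly on $X$. Since $N$ is infinite, there is an injection $\langle\cdot\rangle$ into $N$ from the set of tuples $(j,c_1,\dots,c_i)$ with $1\le j\le m$, $0\le i<r_j$ and $c_1,\dots,c_i\in N$, such that $\langle j\rangle=d_j$. Put
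\[
\langle j,c_1,\dots,c_i\rangle*c:=
\begin{cases}
\langle j,c_1,\dots,c_i,c\rangle&\text{if }i+1<r_j,\\
F_j(c_1,\dots,c_i,c)&\text{if }i+1=r_j,
\end{cases}
\]
and define $*$ arbitrarily elsewhere. The two sides of $(\dagger)$ then agree. So $N$ is admissible and $|\upsilon(N)|=|U^M|$. \qed

\end{document}
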